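# Adversarially Robust Stability Certificates are Sample-Efficient without Incremental Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories are needed to learn a Lyapunov certificate that stays valid when an adversary perturbs the dynamics. Zhang et al. (2021) assert that, under incremental stability, the adversary adds only $O(1/\sqrt n)$ to the Rademacher complexity of the nominal loss class. We show that this inequality is false, and we prove a generalization bound that needs no incremental stability and allows any adversary. An average of certificates trained on random subsamples with margin $\tau$ has error $O((d\log(2B/\tau)+\log(1/\delta))/n)$. Here $B$ bounds the pointwise Lyapunov decrease, and $d$ is the fat-shattering dimension of its convex hull at scale $\tau/4$. Recent optimal robust classifiers take majority votes, whereas our output is a Lyapunov candidate, and it stays in the given class when that class is convex. The proof rests on a new shattering lemma for convex sets. Lower bounds show that linear dependence on the fat-shattering dimension is necessary even with no adversary.

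## 1 Introduction

A certificate learned in simulation is useful on hardware only if it survives model error and noise. Boffi et al. (2020) gave generalization bounds for Lyapunov functions learned from nominal trajectories. Zhang et al. (2021) extended that framework to adversaries entering the dynamics, and asked what robustness costs in samples.

Their main theorem concerns exponentially incrementally input-to-state stable (E-$\delta$ISS) systems and three families of adversaries. It states that the adversarial and nominal loss classes satisfy

$$\mathcal R_n(\tilde{\mathcal H})\le \mathcal R_n(\mathcal H)+C_\star/\sqrt n, \tag{1}$$

where $C_\star$ is an explicit function of the stability, regularity and budget parameters. Together with a margin bound of Srebro et al. (2010), this would give error of order $\tau^{-2}\log^3(n)\,(\mathcal R_n(\mathcal H)+C_\star/\sqrt n)^2$.

Inequality (1) cannot be sharpened, because it fails already for $\dot x=-x$ (Proposition 1). We therefore improve the generalization guarantee that it was meant to supply. We measure complexity at single state–velocity pairs rather than along trajectories, and we average several solutions of the training problem. Our main result, Theorem 7, bounds the error by

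$$O\!\left(\frac{\min\{\kappa/\tau^2,\ d\log(2B/\tau)\}+\log(1/\delta)}{n}\right),$$

where $\sqrt{\kappa/m}$ bounds the pointwise Rademacher complexity on $m$ points. The only assumption is boundedness. Incremental stability, Lipschitz regularity, the restrictions on the adversary and every factor of $\log n$ are removed.

The first term of the minimum is a direct adaptation of an argument of Hanneke and Shaeiri (2026). The second is our main contribution. For a $k$-dimensional linear class, the first can be of order $k(B/\tau)^2$, while the second is at most $k\log(2B/\tau)$. The second also applies to infinite-dimensional classes, and Proposition 9 shows that fat-shattering is the appropriate measure. All proofs are in Appendix A, and Appendix B treats discrete time.

### 1.1 Related Work

**Learning certificates from data.** Boffi et al. (2020) and Zhang et al. (2021) evaluate their bounds through covering numbers in the uniform $C^1$ norm. The scenario approach gives rate $k/n$ for convex programs in $k$ variables (Campi and Garatti, 2008). It has margin variants based on the complexity of the loss class (Lauer, 2023), and compression variants for certificates (Rickard et al., 2025). We need neither a finite dimension nor finite uniform covering numbers.

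**Adversarial robustness.** Montasser et al. (2019) showed that robust empirical risk minimization can fail on a class of VC dimension one, and Proposition 2 carries their idea to a dynamical system. Attias and Hanneke (2023) treat real-valued classes, with bounds involving the dual fat-shattering dimension.

The closest results are those of Montasser (2026) and Hanneke and Shaeiri (2026), who obtain optimal VC rates for robust binary classification by bagging. We take from the latter the subsampling scheme, the device of fixing one witness per leave-one-out error, and the final validation step. Their learners vote, and a vote on the decrease condition need not come from any Lyapunov function. The proper variant of Hanneke and Shaeiri pays an additional factor $k_p\log k_p$, where $k_p$ is the projection number of the class. Averaging preserves the Lyapunov structure, but a fraction $\tau/B$ of bad solutions can spoil an average. We show that this costs only a logarithm.

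**Statistical learning theory.** For convex symmetric classes, the fat-shattering dimension determines the sample complexity of margin classification with no adversary and unrestricted output (see Ashlagi et al., 2026). The passage from leave-one-out to high-probability bounds is due to Aden-Ali et al. (2023). Lemma 5 is in the spirit of Elton's theorem (see Mendelson and Vershynin, 2003). Its use is motivated by offset complexities (Liang et al., 2015), changes of density in $\ell_1$ (Bourgain et al., 1989), and code sparsification (Brakensiek and Guruswami, 2025). We know of no earlier bound for proper robust learning of general convex classes that is nearly linear in the fat-shattering dimension.

## 2 Problem Framework

### 2.1 Adversarially Robust Stability Certificates

We use the setting of Zhang et al. (2021). The nominal system is $\dot x=f(x)$ on $\mathbb R^p$, run over a time interval $\mathcal T$. Initial conditions $\xi_1,\dots,\xi_n$ are drawn independently from a distribution $\mathcal D$ on $\mathcal X$.

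Each $\xi$ has a nonempty tube $\Delta(\xi)$ of perturbed trajectories. The *standard tubes* consist of the solutions of

$$\dot x=f(x)+w^x(x)+w^u_t,\qquad \|w^x(x)\|\le\varepsilon_x\|x\|,\quad \|w^u_t\|\le\varepsilon_u .$$

They are called norm-bounded if $\varepsilon_x=0$, Lipschitz if $\varepsilon_u=0$, and combined otherwise. Our upper bounds allow arbitrary tubes.

Let $\mathcal V$ be a class of nonnegative $C^1$ functions vanishing at the origin. Fix $\eta>0$ and $\nu\ge0$, and define

$$g_V(x,v):=\langle\nabla V(x),v\rangle+\eta V(x)-\nu,\qquad \tilde h(\xi,V):=\sup_{z\in U(\xi)}g_V(z),$$

where $U(\xi):=\{(\varphi_t,\dot\varphi_t):\varphi\in\Delta(\xi),\ t\in\mathcal T\}$. The nominal violation $h$ is the same quantity with no adversary and $\nu=0$. For a margin $\tau>0$, the training problem is

$$\text{find } V\in\mathcal V\quad\text{such that}\quad \tilde h(\xi_i,V)\le-\tau,\quad i=1,\dots,n. \tag{2}$$

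A sample is *feasible* if (2) has a solution. The generalization error is $\operatorname{err}(V):=\mathbb P_{\xi\sim\mathcal D}[\tilde h(\xi,V)>0]$. The loss classes are $\mathcal H:=\{h(\cdot,V):V\in\mathcal V\}$ and $\tilde{\mathcal H}:=\{\tilde h(\cdot,V):V\in\mathcal V\}$. We assume measurability throughout.

### 2.2 The Pointwise Decrease Class

Let $Z$ be any set containing every $U(\xi)$, and let $\mathcal G:=\{g_V|_Z:V\in\mathcal V\}$. Members of $\mathcal G$ involve no supremum over time or over perturbations. The map $V\mapsto g_V$ is affine, and convex combinations of candidates are again nonnegative, $C^1$ and zero at the origin.

For a class $\mathcal F$ and independent uniform signs $\sigma_i$, put

$$\mathfrak R_m(\mathcal F):=\sup_{z_1,\dots,z_m}\mathbb E\sup_{u\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_iu(z_i).$$

The quantity $\mathcal R_m$ in (1) is the same with an absolute value around the sum.

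Points $z_1,\dots,z_d$ are *$\lambda$-shattered* if there are levels $r_1,\dots,r_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $u\in\mathcal F$ has $\sigma_i(u(z_i)-r_i)\ge\lambda$ for all $i$. The largest such $d$ is $\operatorname{fat}_\lambda(\mathcal F)$. We regard subsets of $\mathbb R^m$ as classes on $[m]$. The letters $c,C$ denote positive universal constants.

## 3 Sample Complexity of Learning Averaged Stability Certificates

We make one assumption.

**Assumption 1 (Bounded decrease).** There is a finite $B\ge\tau$ with $|g_V(z)|\le B$ for all $V\in\mathcal V$ and $z\in Z$.

This holds in the setting of Zhang et al., where trajectories stay in a compact set on which $V$, $\nabla V$ and the velocity are uniformly bounded.

### 3.1 Two Obstacles to Uniform Convergence

The derivation of (1) uses the fact that adding one *fixed* function $u$ to a class raises its Rademacher complexity by at most $\|u\|_\infty/\sqrt n$ (Bartlett and Mendelson, 2002). That fact is applied to $u=\tilde h(\cdot,V)-h(\cdot,V)$, which varies with $V$. The step cannot be repaired.

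**Proposition 1 (Nominal complexity does not control robust learning).** *Let $f(x)=-x$, which is E-$\delta$ISS with all three parameters equal to one. Let $\mathcal T=[0,\infty)$, $\eta=\nu=1$ and $\tau=1/2$. Take any standard tube with $\varepsilon:=\varepsilon_x+\varepsilon_u\in(0,1/10]$. For each $d\ge2$, let $\mathcal X$ be the unit ball of $\mathbb R^{2d}$. There is a finite class $\mathcal V$ such that:*

1. *The ball is invariant. On it, $V$, $\nabla V$ and $\nabla^2V$ are bounded in terms of $\varepsilon$ alone.*
2. *$\mathcal R_n(\mathcal H)=0$ for all $n$, whereas $\mathcal R_n(\tilde{\mathcal H})\ge1/2$ for $n\le d$.*
3. *Let $\alpha,\delta\le1/100$. Suppose a learner with output in $\operatorname{conv}\mathcal V$ attains error at most $\alpha$ with probability $1-\delta$ for every $\mathcal D$ whose samples are feasible. Then $n\ge c(d+\log(1/\delta))/\alpha$.*

By item 1, the constant $C_\star$ does not depend on $d$. Item 2 with large $n=d$ therefore contradicts (1) for all three standard tubes. Item 3 shows that another complexity measure is needed.

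Passing to $\mathcal G$ is not enough if the learner returns a single solution of (2).

**Proposition 2 (Every solution can fail).** *Keep $f,\mathcal T,\eta,\nu,\tau$ as above, and take the norm-bounded tube with $\varepsilon_u=1/2$. For every $n$ there are $\mathcal V$ and $\mathcal D$ on $\mathbb R^{2n+1}$ with $B\le C$ and $\mathfrak R_m(\mathcal G)\le C/\sqrt m$ for all $m$, such that every sample of size $n$ is feasible and every $V\in\mathcal V$ has $\operatorname{err}(V)=1/2$.*

### 3.2 A Simple Rademacher Bound via Averaging

Fix a deterministic solver $\mathsf A$ that ignores the order of its input. It returns a solution of (2) on each feasible sample, including the empty one, and an arbitrary member of $\mathcal V$ otherwise. Define the *averaged certificate*

$$\bar V(\xi_1,\dots,\xi_t):=2^{-t}\sum_{I\subseteq[t]}\mathsf A\big((\xi_i)_{i\in I}\big).$$

Index $i$ is a *leave-one-out error* of $(\xi_1,\dots,\xi_t)$ if $\tilde h(\xi_i,\bar V(\xi_{-i}))>0$, where $\xi_{-i}$ omits the $i$th entry.

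> **Algorithm 1 (Averaged certificate with validation).** Put $s=\lfloor n/3\rfloor$ and $r=\lceil\log_2(4/\delta)\rceil$.
>
> 1. Draw $t_1,\dots,t_r$ independently and uniformly from $\{s,\dots,2s-1\}$.
> 2. Form the $r$ candidates $\bar V(\xi_1,\dots,\xi_{t_j})$ and the further candidate $\mathsf A(\xi_1,\dots,\xi_{2s})$.
> 3. Return a candidate $\hat V_n$ that minimizes $\#\{2s<i\le3s:\tilde h(\xi_i,V)>0\}$.

The next two lemmas follow Aden-Ali et al. (2023) and Hanneke and Shaeiri (2026).

**Lemma 3 (Generalization from leave-one-out errors).** *Suppose every feasible sample has at most $D$ leave-one-out errors. Let $n\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either the sample is infeasible or both of the following hold:*

$$\operatorname{err}(\hat V_n)\le220\,\frac{D+\log(4/\delta)}n,\qquad \operatorname{err}(\hat V_n)\le4\operatorname{err}\big(\mathsf A(\xi_1,\dots,\xi_{2s})\big)+\frac{60\log(4/\delta)}n .$$

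By the second inequality, Algorithm 1 also inherits any covering or scenario guarantee enjoyed by the solver.

**Lemma 4 (Rademacher bound).** *A feasible sample has at most $d_{\rm rad}(\tau):=\inf\{m\ge1:\mathfrak R_m(\mathcal G)\le\tau/2\}$ leave-one-out errors.*

Any class with two distinct members has $\mathfrak R_m=\Omega(m^{-1/2})$, as one sees by repeating a point where they differ. So Lemma 4 never gives a margin dependence better than $\tau^{-2}$.

### 3.3 Improving the Bound via Convexity

Lemma 4 uses only a correlation between the solver's output and the choice of subsample. The constraints say more, since a retained constraint is *never* violated. We convert this one-sided information into a correlation comparable to the whole $L_1$ norm of each coordinate. In a convex set, such a correlation forces shattering.

**Lemma 5 (Relative correlation implies shattering).** *Let $K\subseteq[-M,M]^m$ be convex, let $F:\{\pm1\}^m\to K$, and put $a_j:=\mathbb E[\sigma_jF_j(\sigma)]$. If $a_j\ge a>0$ and $\mathbb E|F_j|\le3a_j$ for every $j$, then*

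$$m\le C_0\operatorname{fat}_{a/2}(K)\log(eM/a),\qquad C_0:=8\cdot10^6 .$$

**Lemma 6 (Fat-shattering bound).** *Under Assumption 1, a feasible sample has at most $C_0\operatorname{fat}_{\tau/4}(\operatorname{conv}\mathcal G)\log(4eB/\tau)$ leave-one-out errors.*

We have not optimized $C_0$. Lemmas 3, 4 and 6 together give our main result.

**Theorem 7 (Robust certificates for any dynamics and adversary).** *Let Assumption 1 hold, and let the dynamics, the tubes, $\mathcal D$ and the solver $\mathsf A$ be otherwise arbitrary. Put*

$$D(\tau):=\min\Big\{d_{\rm rad}(\tau),\ C_0\operatorname{fat}_{\tau/4}(\operatorname{conv}\mathcal G)\log\frac{4eB}{\tau}\Big\}.$$

*Let $n\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either (2) is infeasible or the output $\hat V_n\in\operatorname{conv}\mathcal V$ of Algorithm 1 satisfies*

$$\operatorname{err}(\hat V_n)\le220\,\frac{D(\tau)+\log(4/\delta)}{n}.$$

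On the instance of Proposition 2, this bound is $O(\log(4/\delta)/n)$, although every member of $\mathcal V$ has error $1/2$. The theorem also yields a valid additive comparison with the nominal problem.

**Corollary 8 (Additive cost of the adversary).** *Let Assumption 1 hold. Suppose each $(x,v)\in Z$ has $x\in S$ and $\|v-f(x)\|\le\bar\varepsilon$. Let $\mathcal G_0$ consist of the maps $x\mapsto g_V(x,f(x))$, and $\mathcal G_\nabla$ of the maps $(x,u)\mapsto\langle\nabla V(x),u\rangle$, for $x\in S$ and $\|u\|\le1$. Then*

$$\mathfrak R_m(\mathcal G)\le\mathfrak R_m(\mathcal G_0)+\bar\varepsilon\,\mathfrak R_m(\mathcal G_\nabla).$$

*If the two complexities on the right are at most $\sqrt{\kappa_0/m}$ and $\sqrt{\kappa_\nabla/m}$ for all $m$, then*

$$D(\tau)\le1+4\big(\sqrt{\kappa_0}+\bar\varepsilon\sqrt{\kappa_\nabla}\big)^2/\tau^2 .$$

For a standard tube, one may take $\bar\varepsilon=\varepsilon_u+\varepsilon_x\sup_{x\in S}\|x\|$.

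We next give a lower bound for each convex class, valid when the rate $\eta$ is small. It uses one extra state $y$ and the class $\mathcal V^+:=\{V(x)+y^2:V\in\mathcal V\}$. This adds to $g_V$ a term independent of $V$, so the fat-shattering dimension is unchanged.

**Proposition 9 (Fat-shattering is necessary without an adversary).** *Let $\mathcal V$ be convex, let $Z=\Omega\times\{\|v\|\le R\}$ with $\Omega$ open, and suppose $\eta V\le\tau$ on $\Omega$ for all $V\in\mathcal V$. Let $2\le d\le\operatorname{fat}_{4\tau}(\mathcal G)$. There are a horizon $T>0$, a set of $d$ initial conditions, and $2^d$ smooth unperturbed systems on $\mathbb R^{p+1}$ such that:*

1. *Along all trajectories $(x,\dot x)\in Z$, and all samples are feasible for $\mathcal V^+$.*
2. *Let $\alpha,\delta\le1/100$. Suppose a learner sees $n$ trajectories, outputs a member of $\mathcal V^+$, and attains error at most $\alpha$ with probability $1-\delta$ for each of these systems and every $\mathcal D$. Then $n\ge c(d+\log(1/\delta))/\alpha$.*

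In this regime, the worst-case robust and nominal sample complexities agree up to one logarithm of $B/\tau$ and a constant change of scale.

We close with three examples. In each, $Z\subseteq S\times\{\|v\|\le R\}$ and Assumption 1 holds.

**Example 1 (Classes of finite entropy).** Let $\|V\|_{\mathcal V}:=\sup_{x\in S}\|(V(x),\nabla V(x))\|$. Since $|g_V-g_W|\le(R+\eta)\|V-W\|_{\mathcal V}$, Dudley's inequality gives

$$D(\tau)\le1+\frac{C(R+\eta)^2}{\tau^2}\Big(\int_0^\infty\sqrt{\log N(u;\mathcal V,\|\cdot\|_{\mathcal V})}\,du\Big)^2 .$$

This is the covering-number guarantee of Zhang et al. without its factor $\log^3n$. It includes their Lipschitz parametric classes.

**Example 2 (Sum-of-squares and kernel classes).** Let $V=V_0+\langle\theta,\Phi(\cdot)\rangle$, with $\|\theta\|\le B_\theta$ in a Hilbert space. Cauchy–Schwarz gives

$$D(\tau)\le1+4\tau^{-2}B_\theta^2\sup_{(x,v)\in Z}\|\Phi'(x)v+\eta\Phi(x)\|^2 .$$

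The nominal bounds of Boffi et al. carry an additional factor of the number of monomials for sum-of-squares classes, and scale as $\tau^{-4}$ for kernels. In this Hilbert case, a perceptron also achieves the $\tau^{-2}$ dependence (cf. Montasser et al., 2020).

**Example 3 (Separable convex certificates).** Let $S=[-1,1]^p$ and $V(x)=\sum_iV_i(x_i)$. Each $V_i$ is convex and $C^1$, with $V_i(0)=0$, and with $V_i(u)\ge u^2/4$ and $|V_i'(u)|\le1$ on $[-1,1]$. This convex class is infinite-dimensional and is not totally bounded in $\|\cdot\|_{\mathcal V}$. Dimension counting and Example 1 therefore give nothing, and Lemma 4 gives at best order $\tau^{-2}$. We check in Appendix A.8 that $\operatorname{fat}_\lambda(\mathcal G)=O(1/\lambda)$ for fixed $p,R,\eta$. Hence, against every adversary, Theorem 7 returns a member of the class with

$$\operatorname{err}(\hat V_n)=O\Big(\frac{\tau^{-1}\log(2B/\tau)+\log(4/\delta)}n\Big).$$

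## 4 Computing Averaged Certificates in Practice

The exact average has exponentially many terms. As in the bagging literature, it can be replaced by a random sample of terms. Suppose $Z$ is covered by $Q$ sets, on each of which every $g_V$ varies by at most $\tau/8$. If $Z$ is bounded and $\mathcal G$ is uniformly Lipschitz, then $\log Q=O(p\log(1/\tau))$ as $\tau\to0$.

Replace each $\bar V$ in Algorithm 1 by the mean $V'$ of the solver's outputs on

$$N\ge32(B/\tau)^2\log(Qr/\delta)$$

independent uniform subsets. Apply Hoeffding's inequality with deviation $\tau/4$ at one point of each covering set. With probability at least $1-\delta$, all $r$ candidates then satisfy $g_{V'}\le g_{\bar V}+\tau/2$ on $Z$. In that case

$$\operatorname{err}(V')\le\mathbb P[\tilde h(\xi,\bar V)>-\tau/2].$$

The proofs of Lemmas 3, 4 and 6 apply to the functions $g_V+\tau/2$ with margin $\tau/2$, with validation run on the sampled candidates. So Theorem 7 holds for this version with probability $1-2\delta$ and with $CD(\tau/2)$ in place of $D(\tau)$. The $rN+1$ solver calls can run in parallel. As in the theory of Zhang et al., each call must return a true solution of (2).

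## 5 Conclusion

Incremental stability does not make the adversarial loss class as simple as the nominal one, but it is also unnecessary for sample-efficient robust certification. Averaging attains a $1/n$ rate governed by the fat-shattering dimension of the pointwise decrease condition. We have not closed the logarithmic gap to the lower bound. The logarithm in Lemma 6 is necessary for averaging with an arbitrary solver (Appendix A.6), and whether another rule avoids it for every convex class remains open.

## Appendix A: Proofs for Section 3

We use three classical facts.

**(F1) PAC lower bound** (Blumer et al., 1989; Ehrenfeucht et al., 1989). Let $d\ge2$ and $\alpha,\delta\le1/100$. Learning an arbitrary binary labeling of $d$ points to error $\alpha$ with probability $1-\delta$, under every distribution, requires $c(d+\log(1/\delta))/\alpha$ examples.

**(F2) Hypercontractivity** (O'Donnell, 2014, Chapter 9). Let $u(\sigma)=\sum_I\hat u(I)\prod_{i\in I}\sigma_i$ be a real function on the uniform cube. For $\rho\in[0,1]$,
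$$\sum_I\rho^{|I|}\hat u(I)^2\le\|u\|_{1+\rho}^2.$$

**(F3) Sauer–Shelah lemma.** A family of more than $\sum_{i\le\ell}\binom ki$ sign patterns on at most $k$ coordinates shatters a set of more than $\ell$ coordinates.

We also fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,3/4]$, $\chi=1$ on $[1,\infty)$, and $|\chi'|\le5$.

### A.1 Proof of Proposition 1

Put $\omega=8/\varepsilon\ge80$. With indices taken modulo $2d$, define

$$\psi_j(x)=\omega^{-1}\chi(x_j)\tanh(\omega^2x_{j+1}),\qquad V_\theta(x)=\|x\|^2+\sum_{j=1}^{2d}\theta_j\psi_j(x).$$

Let $\mathcal V$ consist of the $V_\theta$ with $\theta\in\{0,1\}^{2d}$ and $\theta_{2i-1}+\theta_{2i}=1$ for each $i\in[d]$. Since $|\psi_j(x)|\le x_j^2/2$, these functions are positive definite.

*Item 1.* On the unit sphere, $\frac{d}{dt}\|x\|\le-1+\varepsilon<0$. So the ball is invariant, and the total disturbance has norm at most $\varepsilon$. Within the ball, the closed sets $\{x_j\ge3/4\}$ are pairwise disjoint, so at most one $\psi_j$ is active at any point. Each $\psi_j$ is the same function of two coordinates, which gives bounds independent of $d$.

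*Item 2.* Using $|u\operatorname{sech}^2u|\le1$, we have $|\psi_j|+|\langle x,\nabla\psi_j\rangle|\le7/\omega$ on the ball. Also $\|x\|^2\ge9/16$ wherever $\psi_j$ is active. Hence

$$\langle\nabla V_\theta,-x\rangle+V_\theta=-\|x\|^2+\sum_j\theta_j\big(\psi_j-\langle x,\nabla\psi_j\rangle\big)\le0 .$$

The left side tends to zero along each nominal trajectory. Thus $h\equiv0$ and $\mathcal R_n(\mathcal H)=0$.

A perturbed trajectory from the basis vector $e_j$ satisfies $\|x_t-e^{-t}e_j\|\le\varepsilon$. It therefore never meets the support of $\psi_i$ for $i\ne j$. Consequently

$$\theta_j=0\ \Longrightarrow\ \tilde h(e_j,V_\theta)\le\sup_{u\ge0}(-u^2+2\varepsilon u-1)\le-\tfrac12 . \tag{3}$$

The admissible disturbances $w^x(x)=\varepsilon_xx_je_{j+1}$ and $w^u_t=\varepsilon_ue_{j+1}$ give the initial velocity $-e_j+\varepsilon e_{j+1}$. We have $V_\theta(e_j)=1$ and $\nabla V_\theta(e_j)=2e_j+\theta_j\omega e_{j+1}$. So, for any real vector $\theta$,

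$$\theta_j\ge\tfrac12\ \Longrightarrow\ \tilde h(e_j,V_\theta)\ge8\theta_j-2\ge2 . \tag{4}$$

For $n\le d$, take $\xi_i=e_{2i}$. Given signs $\sigma$, set $\theta_{2i}=1$ exactly when $\sigma_i=1$. Then $\sigma_i\tilde h(\xi_i,V_\theta)\ge1/2$ for every $i\le n$, so $\mathcal R_n(\tilde{\mathcal H})\ge1/2$.

*Item 3.* Encode the two labels of a point $i\in[d]$ by $e_{2i-1}$ and $e_{2i}$. By (3), examples from any fixed labeling give feasible samples. Given $V_\theta\in\operatorname{conv}\mathcal V$, predict at $i$ the label with the smaller coefficient, breaking ties arbitrarily. If this prediction is wrong, the true label has coefficient at least $1/2$, and (4) gives a violation. The classification error is thus at most $\operatorname{err}(V_\theta)$, and (F1) applies. ∎

### A.2 Proof of Proposition 2

Use the basis $e_0,\dots,e_{2n}$, and let $\mathcal D$ be uniform on the points $\zeta_j=e_0+e_j$, $j\in[2n]$. With $\lambda=e^{-t}$, the states reachable from $\zeta_j$ at time $t$ form the ball with center $\lambda\zeta_j$ and radius $(1-\lambda)/2$.

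For $A\subset[2n]$ with $|A|=n$, define the unit vector

$$u_A=\tfrac12e_0+\sqrt{3/(4n)}\sum_{j\in A}e_j .$$

If $j\notin A$, then $\langle u_A,\zeta_j\rangle=1/2$, so every state reachable from $\zeta_j$ has $\langle u_A,x\rangle\le1/2$. If $j\in A$, then for small $\lambda>0$,

$$\|u_A/2-\lambda\zeta_j\|^2-(1-\lambda)^2/4=-\lambda\sqrt{3/(4n)}+\tfrac74\lambda^2<0 .$$

So there is $b\in(0,1/2)$ such that $y_A:=(1/2+b)u_A$ is reachable from $\zeta_j$ whenever $j\in A$.

Choose $\rho<\min\{b,1/16\}$ so that the closed balls of radius $\rho$ about the points $y_A$ are disjoint. Let $\mathcal V$ consist of the nonnegative functions

$$V_A(x)=\|x\|^2-4\langle u_A,x-y_A\rangle\big(1-\chi(\|x-y_A\|/\rho)\big).$$

For $j\notin A$, the tube from $\zeta_j$ avoids the ball about $y_A$. Hence $\tilde h(\zeta_j,V_A)\le\sup_{u\ge0}(-u^2+u-1)=-3/4$.

For $j\in A$, the adversary can steer to $y_A$ and then switch off. This gives

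$$\tilde h(\zeta_j,V_A)\ge g_{V_A}(y_A,-y_A)=-\|y_A\|^2+4\|y_A\|-1>0 .$$

Every $V_A$ therefore has error $1/2$. A sample of size $n$ misses some set $A$ entirely, so it is feasible.

Take $Z=\bigcup_jU(\zeta_j)$, on which states and velocities have norm at most $2$. There $g_{V_A}=g_{\|\cdot\|^2}+\phi_A$, where the $\phi_A$ have disjoint supports and are bounded by a universal constant. So $B\le C$, and

$$\mathbb E\max_A\sum_{i=1}^m\sigma_i\phi_A(z_i)\le\Big(\sum_A\sum_{i=1}^m\phi_A(z_i)^2\Big)^{1/2}\le C\sqrt m .\qquad∎$$

### A.3 Proof of Lemma 3

Write $L=\log(4/\delta)$ and $\bar V_t=\bar V(\xi_1,\dots,\xi_t)$. For $s<t\le2s$, define

$$\ell_t=\mathbf 1\{\tilde h(\xi_t,\bar V_{t-1})>0\},\qquad \ell'_t=\ell_t\,\mathbf 1\{(\xi_1,\dots,\xi_t)\text{ is feasible}\}.$$

*Backward step.* Condition on the multiset $\{\xi_1,\dots,\xi_t\}$ and on $\xi_{t+1},\dots,\xi_n$. This determines $\ell'_u$ for all $u>t$. By exchangeability and the hypothesis, $\ell'_t$ has conditional mean at most $D/t\le D/s$. So $e^{\ell'_t}$ has conditional mean at most $e^{2D/s}$.

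Removing the factors in the order $t=s+1,\dots,2s$ gives $\mathbb E\exp(\sum_t\ell'_t)\le e^{2D}$. By Markov's inequality, $\sum_t\ell'_t\le2D+L$ except with probability $\delta/4$.

*Forward step.* Given $\xi_1,\dots,\xi_{t-1}$, the variable $\ell_t$ is Bernoulli with mean $\operatorname{err}(\bar V_{t-1})$. So $e^{-\ell_t}$ has conditional mean at most $\exp(-\operatorname{err}(\bar V_{t-1})/2)$. It follows that

$$\mathbb E\exp\Big(\sum_t\big(\tfrac12\operatorname{err}(\bar V_{t-1})-\ell_t\big)\Big)\le1.$$

Hence $\sum_t\operatorname{err}(\bar V_{t-1})\le2\sum_t\ell_t+2L$ except with probability $\delta/4$.

*A good candidate.* On a feasible sample, $\ell_t=\ell'_t$. The two steps then give $\sum_t\operatorname{err}(\bar V_{t-1})\le4(D+L)$. At least half of these $s$ certificates therefore have error at most $8(D+L)/s$. The algorithm draws one of them except with probability $2^{-r}\le\delta/4$.

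*Validation.* Condition on the candidates. A candidate of error $\alpha$ has a validation count $N\sim\operatorname{Bin}(s,\alpha)$. The same two exponential moment bounds give $N\le2s\alpha+3L$ and $s\alpha\le2N+6L$, each except with probability $e^{-3L}$. Since $2(r+1)\le(4/\delta)^2$, these hold for all candidates except with probability $\delta/4$.

On that event, every candidate $V$ satisfies

$$\operatorname{err}(\hat V_n)\le4\operatorname{err}(V)+12L/s.$$

Apply this to the good candidate and to $\mathsf A(\xi_1,\dots,\xi_{2s})$, and use $s\ge n/5$. ∎

### A.4 Proof of Lemma 4

Let $(\xi_1,\dots,\xi_t)$ be feasible. After relabeling, suppose that $1,\dots,m$ are leave-one-out errors, with $m\ge1$. For each $j\le m$, fix $z_j\in U(\xi_j)$ with $g_{\bar V(\xi_{-j})}(z_j)>0$.

For uniform $\sigma\in\{\pm1\}^t$, let $V_\sigma$ be the solver's output on $(\xi_i:\sigma_i=-1)$, and put $G_j(\sigma):=g_{V_\sigma}(z_j)+\tau$. All subsamples are feasible, and $V\mapsto g_V$ is affine. Therefore

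$$G_j(\sigma)\le0\ \text{ whenever }\sigma_j=-1,\qquad \mathbb E[G_j\mid\sigma_j=1]>\tau. \tag{5}$$

It follows that $\mathbb E[\sigma_jg_{V_\sigma}(z_j)]=\mathbb E[\sigma_jG_j]>\tau/2$ for each $j\le m$, so $\mathfrak R_m(\mathcal G)>\tau/2$. This holds for every $m$ up to the number of errors. That number is therefore less than $d_{\rm rad}(\tau)$. ∎

### A.5 Proof of Lemma 5

Put $\Lambda=\log(eM/a)\ge1$, $\rho=1/\Lambda$, $q=10^{-5}\rho$ and $\mu_j=\mathbb EF_j$. We will keep a random fraction $q$ of the signs and average over the others. The result stays in $K$, and most of its kept coordinates are close to $\mu_j+a_j\sigma_j$.

*Step 1: a moment bound.* We have $|F_j|\le M$, $\|F_j\|_1\le3a_j$ and $a\le a_j\le M$. Therefore

$$\|F_j\|_{1+\rho}\le(3a_j)^{\frac1{1+\rho}}M^{\frac\rho{1+\rho}}\le3a_j(M/a)^{\rho}\le3ea_j .$$

Write $F_j=P_j+\sigma_jQ_j$, where $P_j$ and $Q_j$ do not depend on $\sigma_j$. These are the averages of $F_j$ and $\sigma_jF_j$ over $\sigma_j$. By Jensen's inequality, both have $L_{1+\rho}$ norm at most $3ea_j$. Their means are $\mu_j$ and $a_j$.

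*Step 2: smoothing.* Let $J\subseteq[m]$ contain each index independently with probability $q$, independently of $\sigma$. Put $H^J:=\mathbb E[F\mid(\sigma_i)_{i\in J}]$, which lies in $K$ by convexity.

This conditioning keeps exactly the Fourier coefficients indexed by subsets of $J$. By Parseval's identity and (F2),

$$\mathbb E\big[(H^J_j-\mu_j-a_j\sigma_j)^2\,\big|\,j\in J\big]=\sum_{\emptyset\ne I\subseteq[m]\setminus\{j\}}q^{|I|}\big(\hat P_j(I)^2+\hat Q_j(I)^2\big)\le10^{-5}\cdot2(3ea_j)^2 .$$

Here we used $q^{|I|}\le10^{-5}\rho^{|I|}$ for $I\ne\emptyset$.

Call $j\in J$ *bad* for $\sigma$ if $|H^J_j-\mu_j-a_j\sigma_j|>a_j/2$. Given $j\in J$, this has probability at most $72e^2\cdot10^{-5}<1/160$. If $j\in J$ is not bad, then

$$\sigma_j(H^J_j-\mu_j)\ge a/2. \tag{6}$$

Let $b(J,\sigma)$ count the bad indices. Then $\mathbb E[\,|J|-80b\,]\ge qm/2$. So we can fix a set $J$ with $|J|-80\,\mathbb E_\sigma b\ge qm/2$. Its size $k$ satisfies

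$$k\ge qm/2,\qquad \mathbb E_\sigma b\le k/80 .$$

*Step 3: extracting a shattered set.* We claim that $\operatorname{fat}_{a/2}(K)\ge k/40$.

The first coordinate of $\mathbb E[F\mid\sigma_1]\in K$ equals $\mu_1+a_1\sigma_1$. So one coordinate is always shattered, which settles the case $k\le40$.

Now let $k>40$. By Markov's inequality, at least $2^{k-1}$ patterns in $\{\pm1\}^J$ have at most $k/40$ bad indices. The binary entropy of $1/40$ is less than $1/4$, so

$$\sum_{i\le k/40}\binom ki\le2^{k/4}.$$

Hence some set $J_0$ with $|J_0|\le k/40$ is the exact bad set of at least $2^{3k/4-1}$ patterns. These patterns have at least $2^{3k/4-1-k/40}>2^{k/4}$ distinct restrictions to $J\setminus J_0$.

By (F3), the restrictions shatter a subset of $J\setminus J_0$ of size greater than $k/40$. By (6), $K$ shatters that subset at scale $a/2$ with levels $\mu_j$. This proves the claim, and so

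$$\operatorname{fat}_{a/2}(K)\ge\frac{qm}{80}=\frac m{C_0\Lambda}.\qquad∎$$

### A.6 Proof of Lemma 6

Let $m\ge1$ be the number of leave-one-out errors, and take $z_j$ and $G=(G_1,\dots,G_m)$ from Section A.4. Let $K\subseteq[-2B,2B]^m$ be the convex hull of the finitely many vectors $G(\sigma)$. A translate of $K$ lies in the restriction of $\operatorname{conv}\mathcal G$ to $z_1,\dots,z_m$. Thus $\operatorname{fat}_{\tau/4}(K)\le\operatorname{fat}_{\tau/4}(\operatorname{conv}\mathcal G)$.

*Step 1: the constraints produce an offset.* Let $\phi(u)=u+|u|/2$, which is $\frac32$-Lipschitz. We have the identity

$$\mathbf 1\{\sigma_j=1\}\,G_j=\sigma_j\phi(G_j)-\tfrac12|G_j| .$$

For $\sigma_j=1$ it is immediate. For $\sigma_j=-1$, the right side equals $-G_j-|G_j|$, which vanishes by (5). Also by (5), the left side has mean greater than $\tau/2$. So, for every probability vector $\pi$ on $[m]$,

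$$\frac\tau2<\mathbb E\max_{y\in K}\sum_j\pi_j\Big(\sigma_j\phi(y_j)-\tfrac12|y_j|\Big). \tag{7}$$

*Step 2: contraction.* The contraction principle holds with any offset (Meir and Zhang, 2003). Indeed, for any bounded $\Gamma:K\to\mathbb R$,

$$\begin{aligned}
2\,\mathbb E_{\sigma_j}\sup_y\big[\Gamma(y)+\pi_j\sigma_j\phi(y_j)\big]
&=\sup_{y,y'}\big[\Gamma(y)+\Gamma(y')+\pi_j(\phi(y_j)-\phi(y_j'))\big]\\
&\le\sup_{y,y'}\big[\Gamma(y)+\Gamma(y')+\tfrac32\pi_j|y_j-y_j'|\big]\\
&=2\,\mathbb E_{\sigma_j}\sup_y\big[\Gamma(y)+\tfrac32\pi_j\sigma_jy_j\big].
\end{aligned}$$

The last line uses the symmetry between $y$ and $y'$. Apply this to each coordinate of (7) in turn, with the other signs fixed, and multiply by two. We obtain

$$\tau<\mathbb E\max_{y\in K}\sum_j\pi_j(3\sigma_jy_j-|y_j|)=\max_{F:\{\pm1\}^m\to K}\ \sum_j\pi_j\,\mathbb E\big[3\sigma_jF_j-|F_j|\big].$$

*Step 3: minimax.* The last objective is linear in $\pi$, and it is concave and continuous in $F$. Both variables range over compact convex sets of finite dimension. By the minimax theorem, a single $F$ makes the objective at least $\tau$ for all $\pi$. With $a_j=\mathbb E[\sigma_jF_j]$, this says that

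$$3a_j\ge\tau+\mathbb E|F_j|\qquad\text{for every }j .$$

In particular, $\mathbb E|F_j|\le3a_j$. Since $\mathbb E|F_j|\ge a_j$, we also have $a_j\ge\tau/2$. Lemma 5 with $a=\tau/2$ and $M=2B$ gives

$$m\le C_0\operatorname{fat}_{\tau/4}(K)\log(4eB/\tau).\qquad∎$$

*Sharpness.* The proof applies to any function class $\mathcal G$ and any sets $U(\xi)$, and in that generality the logarithm is necessary. Take $Z=[d]$ and $\mathcal G=\{-\tau,B\}^d$. For each $i\in[d]$, take $b=\lfloor\log_2(2B/\tau)\rfloor$ samples with $U(\xi)=\{i\}$. Let the solver assign the value $B$ to every unconstrained coordinate. Each leave-one-out value is then $-\tau+2^{1-b}(B+\tau)>0$. So there are $db$ errors, while the fat-shattering dimension is $d$.

### A.7 Proofs of Corollary 8 and Proposition 9

*Corollary 8.* Write $v=f(x)+\bar\varepsilon u$ with $\|u\|\le1$. Then

$$g_V(x,v)=g_V(x,f(x))+\bar\varepsilon\langle\nabla V(x),u\rangle.$$

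Subadditivity of the supremum gives the first claim. For the second, note that $\mathfrak R_m(\mathcal G)\le\sqrt{\kappa/m}$ for all $m$ implies $d_{\rm rad}(\tau)\le1+4\kappa/\tau^2$. ∎

*Proposition 9.* Let $z_i=(x_i,v_i)$, $i\in[d]$, be $4\tau$-shattered with levels $r_i$. Take the initial conditions $\zeta_i=(x_i,i)$.

For $b\in\{\pm1\}$, the decrease function of $V(x)+y^2$ at $\zeta_i$ with velocity $(bv_i,c_{i,b})$ is

$$b\langle\nabla V(x_i),v_i\rangle+\eta V(x_i)+2ic_{i,b}+\eta i^2-\nu .$$

We can choose the number $c_{i,b}$, independently of $V$, so that this equals

$$\Psi_{i,b}(V):=b\big(g_V(z_i)-r_i\big)+(1-b)\eta V(x_i)+\tau/2 .$$

For $\sigma\in\{\pm1\}^d$, let $f_\sigma$ be a smooth, compactly supported vector field equal to $(\sigma_iv_i,c_{i,\sigma_i})$ on the ball of radius $1/3$ about each $\zeta_i$. Shattering provides $V_\sigma\in\mathcal V$ with

$$\Psi_{i,\sigma_i}(V_\sigma)\le-4\tau+2\tau+\tau/2<-\tau\qquad\text{for all }i.$$

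There are finitely many pairs $(i,\sigma)$. By continuity, there is $T>0$ such that, on $[0,T]$, each trajectory stays in its ball, keeps $x\in\Omega$, and keeps the decrease function of $V_\sigma(x)+y^2$ at most $-\tau$. This proves item 1.

The trajectory from $\zeta_i$ depends only on $(i,\sigma_i)$, so it is a labeled example. For every $V\in\mathcal V$,

$$\Psi_{i,1}(V)+\Psi_{i,-1}(V)=2\eta V(x_i)+\tau>0.$$

Predict at $i$ a label $b$ minimizing $\Psi_{i,b}(V)$. A wrong prediction implies $\Psi_{i,\sigma_i}(V)>0$, which is a violation at $\zeta_i$. Item 2 now follows from (F1). ∎

### A.8 Details for Example 3

Let $\mu$ be a probability measure on $Z$. Let $\mu_i$ be the equal mixture of the laws of $x_i$ and $ux_i$, where $(x,v)\sim\mu$ and $u$ is independent and uniform on $[0,1]$. Since $V_i(x_i)=x_i\int_0^1V_i'(ux_i)\,du$, we have

$$\|g_V-g_W\|_{L_2(\mu)}\le\sqrt2\,(R+\eta)\sum_{i=1}^p\|V_i'-W_i'\|_{L_2(\mu_i)} .$$

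Monotone functions bounded by one have $L_2$ metric entropy at most $C/\lambda$ at scale $\lambda$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). So $\mathcal G$ has $L_2(\mu)$ metric entropy at most $Cp^2(R+\eta)/\lambda$ at scale $\lambda$.

Suppose $d$ points are $\lambda$-shattered, and let $\mu$ be uniform on them. Choose $e^{cd}$ sign patterns at pairwise Hamming distance at least $d/4$. The corresponding functions are $\lambda$-separated in $L_2(\mu)$. Hence $d\le Cp^2(R+\eta)/\lambda$. ∎

## Appendix B: Averaged Certificates in Discrete Time

The proofs of Lemmas 3, 4 and 6 use only that $V\mapsto g_V$ is affine and bounded, and that $\tilde h(\xi,V)=\sup_{z\in U(\xi)}g_V(z)$.

For a discrete-time system, let $U(\xi)$ be the set of consecutive state pairs $(x,x^+)$ along perturbed trajectories from $\xi$, and put

$$g_V(x,x^+)=V(x^+)-\eta^2V(x)-\nu.$$

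Theorem 7 then holds unchanged.

The same observation covers classification. Let $\mathcal F$ be a convex class of $[-1,1]$-valued functions, and suppose the data are robustly realizable with margin $\lambda\in(0,1]$. Take $g_u(x,y)=\lambda/2-yu(x)$ for $u\in\mathcal F$, and $\tau=\lambda/2$. For every perturbation model, Theorem 7 returns a member of $\mathcal F$ whose robust error is

$$O\!\left(\frac{\operatorname{fat}_{\lambda/8}(\mathcal F)\log(2/\lambda)+\log(4/\delta)}{n}\right)$$

with probability at least $1-\delta$.
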